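# A Sharp Triggering Threshold for Length-Independent Control of Nonlinear Vehicle Platoons with Event-Triggered Extended State Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Li and Gu (2022) control a constant-spacing platoon of third-order nonlinear vehicles with an event-triggered extended state observer (ESO). Their parameters grow at least exponentially along the platoon. We ask when one tuning of their law can serve every length $N$. The platoon starts from steady cruising with converged observers, and the leader's velocity stays in a positive interval. The answer is decided by $M_c$, the largest variation of aerodynamic drag over that interval. If the triggering threshold is below $M_c$, every fixed tuning fails: without any disturbance, a smooth leader maneuver causes finite escape or a spacing error of order at least $N^{1/10}$. This lower bound also covers a class of other observers and quantized links. If the threshold is above $M_c$, one tuning attains any prescribed precision for all $N$, and only boundedly many vehicles ever retransmit. This converse assumes small initial spacing errors, summable disturbance amplitudes and a mild bound on the leader's acceleration. Thus a more accurate controller-to-observer link can destroy string stability.

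**Keywords:** Platoon control; Event-triggered extended state observer; String stability; Fundamental limitations

## 1 Introduction

A platoon controller should keep the spacing errors bounded however many vehicles join the platoon. This is hardest when the desired spacing is constant and each vehicle senses only its predecessor.

For linear time-invariant systems the obstruction is well understood. Seiler, Pant and Hedrick (2004) derived it from a Bode integral for identical vehicles. Middleton and Braslavsky (2010) extended it to classes of heterogeneous strings with limited communication. Non-identical linear controllers offer a way around it (Khatir and Davison, 2004; Pates, 2024). So does a velocity-dependent spacing, as in the recent nonlinear designs of Theodosis, Samii and Bekiaris-Liberis (2026) and Trakas, Bechlioulis and Berger (2026). It is also known that sufficiently strong linear drag can play the role of a time headway; see the discussion in Farnam and Sarlette (2018a).

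Less is known about limits on nonlinear and event-triggered controllers. Farnam and Sarlette (2018b) point out that the linear impossibility results do not cover quantization. Farnam and Sarlette (2018a) prove an impossibility theorem for homogeneous nonlinear controllers. It concerns discrete-time control of undamped double integrators with relative measurements only, and it uses disturbances distributed over the whole string. It does not apply to vehicles with drag, to controllers that measure their own velocity and acceleration, or to a platoon excited only by its leader. Positive results on event-triggered string stability, such as Dolk, Ploeg and Heemels (2017), use a time headway and transmit often enough to keep the sampling error small.

Liu, Li and Gu (2022) combine dynamic surface control (Swaroop et al., 2000) with an ESO (Han, 2009) under the constant spacing policy. The controller sends its output to the ESO whenever that output has moved by a threshold $M$. They give conditions for any prescribed safety margin and precision with on-board sensors alone. These conditions force the parameters to grow at least exponentially with the vehicle index (Remark 1). Whether the growth can be removed is not a linear question. Near a cruising state the trigger does not fire, so the linearization does not depend on $M$.

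In this paper we answer the question for platoons that start from steady cruising. Let the leader's velocity range over $[\underline v,\overline v]\subset(0,\infty)$, let $\overline c$ be the largest admissible air resistance coefficient, and put

$$M_c=\overline c\,(\overline v^{\,2}-\underline v^{\,2}).$$

First, we prove that for $M<M_c$ no fixed tuning keeps the spacing errors bounded uniformly in $N$. This holds for identical undisturbed vehicles and an arbitrarily small bound on the leader's input. Then we prove that for $M>M_c$ one tuning of the same law attains any precision for all $N$. Here the vehicles may be heterogeneous and uncertain. We assume small initial spacing errors, summable disturbance amplitudes, and that the leader's acceleration bound times the largest engine lag is less than $\underline v$. Only the value $M=M_c$ is left undecided.

The mechanism is as follows. While the trigger is silent, the ESO does not cancel changes in drag. The steady gap therefore grows with velocity, as under a time headway. But the bound $M$ on the sampling error caps the long-run mean of the gap. A leader can bring all gaps close to this cap and then speed up. The change takes time to travel down the platoon, so the gaps must open further on average, which the cap forbids.

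The proofs borrow three known ideas. Finite propagation speed is used by Farnam and Sarlette (2018a), where it is exact because time is discrete. Here it has to be estimated next to a triggering surface, where the loop is arbitrarily sensitive. Planning a slow transition by inverting the system is standard in flatness-based control (Fliess et al., 1995). Deriving peak bounds from positivity goes back to the linear string stability literature (Eyre, Yanakiev and Kanellakopoulos, 1998).

Section 2 states the problem and Section 3 describes the control laws. Section 4 contains the theorems, Section 5 an example and Section 6 the conclusions. The proofs are in the appendices.

## 2 Problem formulation

We use the model of Liu, Li and Gu (2022). The leader satisfies

$$\dot p_0=v_0,\qquad \dot v_0=a_0,\qquad \tau_0\dot a_0=-a_0+u_0. \tag{1}$$

For $i=1,\dots,N$, follower $i$ satisfies $\dot p_i=v_i$, $\dot v_i=a_i$ and

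$$\dot a_i=-\frac{a_i}{\tau_i}-\frac{c_iv_i^2}{m_i\tau_i}-\frac{g\mu_i}{\tau_i}-\frac{2c_iv_ia_i}{m_i}+\frac{u_i}{m_i\tau_i}+\sigma_i. \tag{2}$$

Here $m_i$ is the mass, $\tau_i$ the engine lag, $c_i$ and $\mu_i$ the air and rolling resistance coefficients, $g$ the gravitational acceleration and $\sigma_i$ a disturbance. The spacing error is $e_i=p_{i-1}-p_i-r_i$, where $r_i$ is a constant desired distance.

The input that sustains a cruising velocity $v_*$ is $u_i^*=c_iv_*^2+m_ig\mu_i$. Put

$$\tilde v_i=v_i-v_*,\quad \tilde u_i=u_i-u_i^*,\quad R_i(v)=c_i(v^2-v_*^2),\quad d_i=m_i\tau_i\sigma_i.$$

Then (2) is equivalent to

$$m_i\dot v_i=f_i-R_i(v_i),\qquad \tau_i\dot f_i+f_i=\tilde u_i+d_i. \tag{3}$$

A *tuning* is one set of controller parameters shared by all followers. We call it *scalable* if there are $\iota>0$ and $\delta<\infty$ with the following property. For every $N$, and all data satisfying Assumptions A1–A4 of Section 4 with $\max_i|e_i(0)|\le\iota$, the solution exists on $[0,\infty)$ and

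$$\max_{1\le i\le N}\ \sup_{t\ge0}|e_i(t)|\le\delta.$$

This is a weak requirement, since $\delta$ may be large. The positive result will allow any $\delta>0$.

## 3 Distributed control laws with event-triggered observers

With common parameters, the ESO of Liu, Li and Gu (2022) is

$$\dot\chi_i=-l\chi_i-l^2a_i-l\hat b\gamma_i,\qquad \hat q_i=\chi_i+la_i. \tag{4}$$

It receives the held input $\gamma_i$. With $\psi_i=\gamma_i-u_i$ and $t_1^i=0$,

$$\gamma_i(t)=u_i(t_j^i)\ \text{ on }[t_j^i,t_{j+1}^i),\qquad t_{j+1}^i=\inf\{t>t_j^i:|\psi_i(t)|\ge M\}. \tag{5}$$

The dynamic surface controller is

$$
\begin{aligned}
&\alpha_{1i}=(v_{i-1}+k_1e_i)/h_1, && z_{1i}=v_i/h_1-\beta_{1i},\\
&\alpha_{2i}=h_1(-k_2z_{1i}+\dot\beta_{1i}+h_1e_i)/h_2, && z_{2i}=a_i/h_2-\beta_{2i},\\
&\kappa_j\dot\beta_{ji}=\alpha_{ji}-\beta_{ji}, && \beta_{ji}(0)=\alpha_{ji}(0),\quad j=1,2,
\end{aligned} \tag{6}
$$

$$\hat b\,u_i=-\hat q_i+h_2\bigl(-k_3z_{2i}-h_2z_{1i}/h_1+\dot\beta_{2i}\bigr). \tag{7}$$

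The parameters $k_1,k_2,k_3,h_1,h_2,\kappa_1,\kappa_2,l,\hat b$ and the threshold $M$ are positive.

**Remark 1.** In Liu, Li and Gu (2022) the parameters depend on $i$. Their third design condition, with safety margin $\delta$ and precision $\epsilon\le\delta$, involves acceleration bounds $\overline a_i\ge\delta h_{1i}/\kappa_{1i}$. By the arithmetic–geometric mean inequality it also requires $h_{1i}/\kappa_{1i}\ge\sqrt3\,\overline a_{i-1}/\epsilon$. Hence $h_{1i}/\kappa_{1i}$ grows by a factor of at least $\sqrt3\,\delta/\epsilon$ per vehicle.

Our lower bound applies to a larger class of laws. Write $\tilde\gamma_i=\gamma_i-u_i^*$ and $s=d/dt$. Transfer functions act with zero initial conditions. A real rational function, proper or not, is called *stable* if it has no pole with $\operatorname{Re}s\ge0$. Consider

$$\tilde u_i=G(s)e_i-D(s)\tilde v_i+Q(s)\tilde\gamma_i \tag{8}$$

under the following conditions.

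**C1.** $G,D,Q$ are stable. As $|s|\to\infty$, $G$ and $D$ are $O(|s|)$ and $Q$ is $O(1/|s|)$.

**C2.** $G$ has no zero with $\operatorname{Re}s\ge0$, $K:=G(0)>0$, and $D(0)=0$. The only zero of $1-Q$ with $\operatorname{Re}s\ge0$ is a simple zero at the origin.

**C3.** The signal $\gamma_i$ is measurable and $|\psi_i|\le M$. Moreover, $\tilde\gamma_i(t)=0$ whenever $|\tilde u_i|<M$ throughout $[0,t]$.

The conditions on $Q$ hold for the observer filters $(l/(s+l))^n$ of every order $n\ge1$. Condition C3 holds for a uniform quantizer of step $2M$ centered at $u_i^*$, and for a backlash of half-width $M$ started there.

**Lemma 1.** *Let $v_{i-1}(0)=v_i(0)=v_*$, $a_i(0)=e_i(0)=0$ and $\hat q_i(0)=-\hat bu_i^*$. For all positive parameters, the law (4)–(7) has the form (8) and satisfies C1–C3.*

The proof is given in Appendix A.

## 4 Stability analysis of arbitrarily long platoons

The bounds in the following assumptions are known and do not depend on $N$.

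**A1.** The leader satisfies $0<\underline v\le v_0(t)\le\overline v$ and $|u_0(t)|\le\overline u_0$, where $\underline v<\overline v$ and $\overline u_0>0$.

**A2.** Each $\sigma_i$ is differentiable, with $|\sigma_i|,|\dot\sigma_i|\le\overline\sigma_i$ and $\sum_{i=1}^N\overline\sigma_i\le\overline\sigma$.

**A3.** The constants $m_i,\tau_i,c_i,\mu_i$ lie in compact intervals $[\underline m,\overline m]$, $[\underline\tau,\overline\tau]$, $[\underline c,\overline c]$, $[\underline\mu,\overline\mu]$ of positive numbers.

**A4.** All vehicles start with zero acceleration at a common velocity $v_*\in[\underline v,\overline v]$, and $\hat q_i(0)=-\hat bu_i^*$.

Assumption A4 says that the observers have converged during the preceding cruise. It needs no knowledge of the parameters, because $u_i^*$ is the input the vehicle is already applying. It replaces the initialization $\chi_i(0)=0$ of Liu, Li and Gu (2022), which is not an equilibrium.

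We begin with the lower bound.

**Theorem 1.** *Let $0<M<M_c$. Suppose that all followers use the same law (8) satisfying C1–C3, for example (4)–(7) with any tuning. Let the followers be identical, with $c_i=\overline c$ and $\sigma_i=0$. Then there exist $v_*\in(\underline v,\overline v)$, $\delta_0>0$ and $N_0$ with the following property.*

*For every $N\ge N_0$ there is a smooth leader maneuver satisfying A1 such that the platoon, started from steady cruising at $v_*$ with $e_i(0)=0$, has no solution on $[0,\infty)$ satisfying*

$$\max_{1\le i\le N}\ \sup_{t\ge0}|e_i(t)|\le\delta_0N^{1/10}.$$

The proof is given in Appendix B.

**Remark 2.** Under the trigger (5), the velocities are not uniformly bounded either. Suppose that $|v_i|\le V$ for all $i$. The closed loop is then a linear system driven by the leader and by the bounded signals $R_i(v_i)$ and $\psi_i$, so the solution is global. By (3) and (8),

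$$Ge_i=(1-Q)(\tau_i s+1)\bigl(m_is\tilde v_i+R_i(v_i)\bigr)+D\tilde v_i-Q\psi_i.$$

Hence $(s+1)^{-j}e_i=O(1+V^2)$ for a large fixed $j$. Since $|\dot e_i|\le2V$, also $e_i-(s+1)^{-j}e_i=O(V)$. Theorem 1 thus forces $V$ to be of order at least $N^{1/20}$.

The next theorem shows that the constant $M_c$ is sharp.

**Theorem 2.** *Suppose that A1–A4 hold, that $\overline\tau\,\overline u_0<\underline v$, and that $M>M_c$. For any $\epsilon,\eta,\hat b>0$ there exist a tuning of (4)–(7) with this $\hat b$ and positive constants $\iota,U,n_0,t_{\min}$, all independent of $N$, with the following property. If $\max_i|e_i(0)|\le\iota$, then the solution exists on $[0,\infty)$ and:*

*(i) $|e_i(t)|\le\epsilon$ for all $i$ and $t$;*

*(ii) $\underline v-\eta\le v_i(t)\le\overline v+\eta$, $|a_i(t)|\le\overline u_0+\eta$ and $|\tilde u_i(t)|\le U$ for all $i$ and $t$;*

*(iii) at most $n_0$ followers transmit after $t=0$, and consecutive transmissions of a follower are at least $t_{\min}$ apart.*

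The proof is given in Appendix C. Part (i) gives both objectives of Liu, Li and Gu (2022), safety and precision, uniformly in $N$. The trigger need not be silent in Theorem 2, since the inertial force $m_ia_i$ may greatly exceed $M$. The proof shows that accelerations decay along the platoon, which confines the transmissions to boundedly many vehicles.

The two theorems together give the following.

**Corollary 1.** *Let $\overline\tau\,\overline u_0<\underline v$. Under A1–A4, the law (4)–(7) has a scalable tuning if $M>M_c$ and has none if $M<M_c$.*

**Remark 3.** Take a tuning from Theorem 2 and lower the threshold below $M_c$, changing nothing else. The equations near the cruising state are unchanged, yet scalability is lost. Also, for any $M<M_c$, Theorem 2 applies to every velocity subinterval whose drag variation is less than $M$. The failure in Theorem 1 therefore cannot be detected by linearization.

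**Remark 4.** In the proof of Theorem 2, with the other data fixed and $\epsilon\le1$, the quantities $k_1,k_2,k_3,h_1,h_2,1/\kappa_1,1/\kappa_2,l$ are all $O((1+\overline\sigma)/\epsilon)$. If all $N$ followers have disturbances of one fixed size, then $\overline\sigma=O(N)$. Under the remaining assumptions of Theorem 2, parameters of order $N$ then suffice in place of the exponential growth in Remark 1. In that case $\iota,U,n_0,t_{\min}$ depend on $N$.

## 5 Numerical example

We evaluate the conditions for the bounds $\overline c=0.4$ and $\overline\tau=0.4$ used by Liu, Li and Gu (2022); no simulation is involved. For velocities between $10$ and $30$ m/s,

$$M_c=0.4\,(30^2-10^2)=320\ \mathrm N.$$

The condition $\overline\tau\,\overline u_0<\underline v$ reads $\overline u_0<25\ \mathrm{m/s^2}$, which is no restriction for road vehicles.

With $M=400$ N, some tuning attains any prescribed precision for all lengths. With $M=200$ N, no tuning is scalable. For the latter threshold, the maneuver of Appendix B can be taken as follows. The leader moves very slowly from $12$ m/s to just below $\sqrt{644}\approx25.4$ m/s, where the drag has risen by $200$ N. It then adds about $2.3$ m/s, as gently as A1 requires.

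## 6 Conclusion

For platoons starting from steady cruising, and under the assumptions of Corollary 1, the event-triggered ESO law can be made independent of the platoon length when its threshold exceeds the variation of aerodynamic drag. It cannot when the threshold is smaller. The lower bound uses only the leader's motion and holds for every law satisfying C1–C3.

We do not claim that the exponent $1/10$ is optimal, and the tuning of Theorem 2 has high gains that we have not tried to minimize. The case $M=M_c$ remains open. So do relative and dynamic thresholds, and scalability under non-summable disturbances when $M>M_c$.

## Appendix A. Proof of Lemma 1

Drop the index $i$. Put $F_j=1/(1+\kappa_js)$, $g_1=h_1^2$, $g_2=h_2^2/h_1^2$ and $Q=l/(s+l)$. From (4),

$$\hat q+\hat bu^*=Q(s^2\tilde v-\hat b\tilde\gamma).$$

Since $h_1\alpha_1-v_*=\tilde v+(s+k_1)e$, equations (6) and (7) give

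$$
\begin{aligned}
h_1z_1&=F_1\bigl(\kappa_1s\tilde v-(s+k_1)e\bigr),\\
h_2\alpha_2&=(1-k_2\kappa_1)sF_1\tilde v+\bigl[(s+k_1)(s+k_2)F_1+g_1\bigr]e,\\
\hat b\tilde u&=-Q(s^2\tilde v-\hat b\tilde\gamma)-k_3s\tilde v+(s+k_3)F_2h_2\alpha_2-g_2h_1z_1.
\end{aligned}
$$

This is (8) with $\hat bG=F_1F_2\,\Xi$, where

$$
\begin{aligned}
\Xi&=(s+k_3)\bigl[(s+k_1)(s+k_2)+g_1(1+\kappa_1s)\bigr]+g_2(s+k_1)(1+\kappa_2s),\\
\hat bD&=s\bigl[k_3-(1-k_2\kappa_1)(s+k_3)F_1F_2+g_2\kappa_1F_1+sQ\bigr].
\end{aligned}
$$

Conditions C1 and C2 follow once $\Xi$ is shown to be Hurwitz. Write the square bracket in $\Xi$ as $s^2+b_1s+b_0$, with $b_1>k_1$ and $b_0>0$. The monic cubic $\Xi$ has positive coefficients. The product of its two middle coefficients is at least $(b_1+k_3)(b_0+g_2)$, which exceeds $\Xi(0)=k_3b_0+k_1g_2$. Hence $\Xi$ is Hurwitz. Finally $u(0)=u^*$, so (5) implies C3. ∎

## Appendix B. Proof of Theorem 1

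Drop the index on the vehicle parameters and on $R$, so that $c=\overline c$. Since $M<M_c$, we can choose

$$\underline v<v_*<v_c<\overline v\qquad\text{with}\qquad R(v_c)=M.$$

Put $w=(\overline v-v_c)/2$. Fix a smooth nondecreasing function $\varphi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

The first lemma brings the whole platoon close to triggering. It requires no stability of the closed loop.

**Lemma 2.** *For every $N$ and $\xi\in(0,M)$ there are $L>0$ and a smooth leader maneuver with $|u_0^\circ|\le\overline u_0/2$ that produce a global solution, marked by $^\circ$, with $\tilde\gamma_i^\circ=0$. For all $t\ge0$ this solution satisfies*

$$\underline v\le v_i^\circ\le v_c\quad(i\ge0),\qquad |\tilde u_i^\circ|\le M-\xi/2,\quad K|e_i^\circ|\le M\quad(i\ge1). \tag{9}$$

*Moreover, $Ke_i^\circ(t)\ge M-2\xi$ for all $t\ge L$ and $i\ge1$.*

*Proof.* Consider families of smooth functions $y$, indexed by $L\ge1$, that vanish on $(-\infty,0]$. Call a family *slow* if $\sup|y|=O(1)$ and $\sup|y^{(j)}|=O(1/L)$ for each $j\ge1$. Sums and products of slow families are slow.

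A stable rational $H$ is the sum of a polynomial in $s$ and a convolution with an integrable kernel. Also, $H=H(0)+sH_1$ with $H_1$ stable. Hence, if $y$ is slow, then $Hy$ is slow and $Hy=H(0)y+O(1/L)$ uniformly in time.

Choose $v_\xi\in(v_*,v_c)$ with $R(v_\xi)=M-\xi$, and set $\tilde v_N^\circ=(v_\xi-v_*)\varphi(t/L)$. For $i=N,\dots,1$ define

$$\tilde u_i^\circ=(\tau s+1)\bigl(ms\tilde v_i^\circ+R(v_i^\circ)\bigr),\qquad e_i^\circ=G^{-1}(\tilde u_i^\circ+D\tilde v_i^\circ),\qquad v_{i-1}^\circ=v_i^\circ+\dot e_i^\circ.$$

These functions solve (3) and (8) with $\tilde\gamma_i=0$. By C2, $G^{-1}$ is stable, so $\tilde u_i^\circ$, $e_i^\circ$ and $\tilde v_i^\circ$ are all slow. For fixed $N$, uniformly in time,

$$v_i^\circ=v_N^\circ+O(1/L),\qquad \tilde u_i^\circ=R(v_N^\circ)+O(1/L),\qquad Ke_i^\circ=R(v_N^\circ)+O(1/L),$$

and $u_0^\circ=\tau_0\ddot v_0^\circ+\dot v_0^\circ=O(1/L)$. The function $R(v_N^\circ)$ lies in $[0,M-\xi]$ and equals $M-\xi$ for $t\ge L$. All the claims therefore hold for large $L$. ∎

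**Proof of Theorem 1.** Put

$$\lambda=N^{1/10},\qquad \xi=\lambda^{-2},\qquad T=N/\lambda=\lambda^9,\qquad \delta=\delta_0\lambda.$$

Constants denoted by $C$ are independent of $N$, $i$ and $\delta_0$. We first fix $\delta_0\in(0,1]$ small and then take $N$ large. In particular, $\delta\ge\max\{1,M/K\}$.

Apply Lemma 2 and let the leader follow

$$v_0(t)=v_0^\circ(t)+w\,\varphi\bigl((t-L)/L_0\bigr).$$

Here $L_0$ is independent of $N$ and so large that the second term adds at most $\overline u_0/2$ to $|u_0|$. This maneuver satisfies A1.

Suppose that there is a global solution with $|e_i|\le\delta$ for all $i$. As long as all $|\tilde u_i|<M$, the closed loop is an ordinary differential equation with unique solutions. By (9), our solution therefore agrees with that of Lemma 2 up to time $L$. Move the time origin to $L$, and let $\Delta$ denote the difference between the two solutions. All differences vanish for $t\le0$.

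Substituting $\tilde\gamma_i=\tilde u_i+\psi_i$ in (8) and using (3) gives

$$f_i=\Pi_1e_i+\Pi_2\tilde v_i+\Pi_3\psi_i,\qquad (\Pi_1,\Pi_2,\Pi_3)=\frac{(G,\,-D,\,Q)}{(1-Q)(\tau s+1)}. \tag{10}$$

All three functions are proper. Let $\omega=\lim_{s\to0}s/(1-Q(s))$. This number is positive, because $1-Q$ has no zero on $(0,\infty)$ and tends to $1$ at infinity. By C2, the functions $\Pi_1-\omega K/s$, $\Pi_2$ and $\Pi_3-\omega/s$ are proper and stable. Hence

$$m\dot v_i=S_i+Z_i-cv_i^2,\qquad S_i(t)=\omega\int_{-L}^t(Ke_i+\psi_i)\,dt', \tag{11}$$

where

$$|Z_i(t)|\le C\bigl(\delta+V_i(t)\bigr),\qquad V_i(t)=\sup_{t'\le t}|v_i(t')|. \tag{12}$$

For $t\le0$, the signals $f_i,e_i,v_i,\psi_i$ are bounded by constants, by (9). Thus $|S_i(0)|\le C$.

**Step 1: The maneuver travels at a bounded speed.** Let

$$\|y\|_t=\operatorname*{ess\,sup}_{0\le t'\le t}2^{-\lambda t'}|y(t')|,\qquad t_i=i/\lambda.$$

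Suppose that $H$ is proper, and stable apart from at most a simple pole at $0$. Its impulse response is then a multiple of the Dirac mass plus a bounded function. So $\|Hy\|_t\le C\|y\|_t$, and $\|Hy\|_t\le C\lambda^{-1}\|y\|_t$ if $H$ is strictly proper. Since $\Pi_3$ is the product of $Q/(1-Q)$ and $1/(\tau s+1)$, we have $\|\Pi_3y\|_t\le C\lambda^{-2}\|y\|_t$.

We prove by induction that

$$\|\Delta v_i\|_{t_{i+1}}\le2^{-i-1},\qquad i=0,\dots,N. \tag{13}$$

For $i=0$ this holds because $|\Delta v_0|\le C/\lambda$ on $[0,t_1]$.

Assume (13) for $i-1$. Let $t\le t_{i+1}$ be such that $|\Delta v_i|\le1$ on $[0,t]$. On this interval $|\Delta R(v_i)|\le C|\Delta v_i|$. For large $\lambda$ and all $t'\le t$, (3) then gives

$$\|\Delta v_i\|_{t'}\le2\lambda^{-1}\|\Delta a_i\|_{t'},\qquad \|\Delta a_i\|_{t'}\le C\|\Delta f_i\|_{t'},\qquad \|\Delta f_i\|_{t'}\le C\lambda^{-1}\|\Delta u_i\|_{t'}. \tag{14}$$

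We estimate $\Delta\psi_i$ first. Let $\theta$ be the least of $t$, $t_i$ and the first time at which $|\tilde u_i|=M$. On $[0,\theta)$ we have $\Delta\gamma_i=0$, so

$$-\Delta\psi_i=\Delta u_i=(G/s)(\Delta v_{i-1}-\Delta v_i)-(D/s)\Delta a_i.$$

The induction hypothesis and (14) yield $\|\Delta u_i\|_\theta\le C2^{-i}+C\lambda^{-1}\|\Delta u_i\|_\theta$. Hence $\|\Delta u_i\|_\theta\le C2^{-i}$.

If $\theta<t$, then either $\theta=t_i$ or, by (9), $|\Delta u_i(\theta)|\ge\xi/2$. Since $u_i$ is continuous, in both cases $2^{-\lambda\theta}\le C2^{-i}/\xi$. After time $\theta$ we use $|\Delta\psi_i|\le2M$. It follows that

$$\|\Delta\psi_i\|_t\le C2^{-i}/\xi=C\lambda^22^{-i}.$$

For $\Delta e_i$ we use $\Delta\dot e_i=\Delta v_{i-1}-\Delta v_i$ before time $t_i$, and $|\Delta e_i|\le2\delta$ afterwards. This gives

$$\|\Delta e_i\|_t\le\|\Delta v_i\|_t+2\delta\,2^{-i}.$$

Insert the last two bounds in (10) and use (14):

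$$\|\Delta v_i\|_t\le C\lambda^{-1}\bigl(\|\Delta v_i\|_t+\delta2^{-i}\bigr).$$

Therefore $\|\Delta v_i\|_t\le C\delta_02^{-i}\le2^{-i-2}$ for small $\delta_0$. In particular, $|\Delta v_i|\le1/2$ on $[0,t]$. By continuity we may take $t=t_{i+1}$, which proves (13).

**Step 2: Some $S_i$ becomes large.** By (13), $|\Delta p_N|\le1$ on $[0,T]$. On this interval,

$$\sum_{i=1}^N\Delta e_i(t)=\Delta p_0(t)-\Delta p_N(t)\ge w(t-L_0)-1.$$

Lemma 2 and C3 give $Ke_i^\circ+\psi_i\ge-2\xi$ for $t\ge0$. Since $\xi N=T/\lambda$, for large $N$ we obtain

$$\sum_{i=1}^N\bigl(S_i(T)-S_i(0)\bigr)\ge\omega\Bigl(\frac{KwT^2}{2}-CT-2\xi NT\Bigr)\ge\frac{\omega Kw}{4}T^2.$$

Now $T^2/N=\lambda^8$ and $|S_i(0)|\le C$. With $\varrho=\omega Kw/20$, some follower therefore satisfies

$$S_i(T)\ge4\varrho\lambda^8. \tag{15}$$

Fix this $i$.

**Step 3: The remainder $Z_i$ is smaller.** We have $|\dot S_i|\le C_1\delta$ for a constant $C_1$. Hence $|S_i|\le C\lambda^{10}$ on $[0,2T+1]$. By (11) and (12), there is a constant $C_2$ such that, on this interval,

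$$|v_i(t)|=V_i(t)\ge C_2\lambda^5\quad\Longrightarrow\quad m\dot v_i(t)\le-\tfrac12cv_i(t)^2.$$

Suppose that $|v_i|$ first reaches $C_2\lambda^5$ at a time in $[0,2T]$. At that time $\dot v_i<0$, so $v_i$ must be negative. From then on $v_i$ decreases, $|v_i|=V_i$, and the differential inequality persists. It forces $v_i\to-\infty$ within time $2m/(cC_2\lambda^5)<1$, which contradicts global existence.

Thus $V_i(2T)\le C_2\lambda^5$, and $|Z_i|\le C\lambda^5$ on $[0,2T]$.

**Step 4: Vehicle $i$ leaves the platoon.** Put

$$\ell=\frac{\varrho\lambda^8}{C_1\delta}=\frac{\varrho\lambda^7}{C_1\delta_0},\qquad W=(\varrho/c)^{1/2}\lambda^4.$$

For large $N$ we have $\ell\le T$. By (15) and Step 3, on $[T,T+\ell]$,

$$S_i+Z_i\ge3\varrho\lambda^8-C\lambda^5\ge2cW^2.$$

By (11), $m\dot v_i\ge cW^2$ at every time in this interval at which $|v_i|\le W$. The interval therefore splits into at most three consecutive pieces, on which $v_i<-W$, $|v_i|\le W$ and $v_i>W$, respectively. The middle piece has length at most $2m/(cW)\le\ell/3$.

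One of the other two pieces thus has length at least $\ell/3$. On it, $v_i-v_0$ has constant sign and absolute value at least $W/2$. So $p_0-p_i$ changes by at least

$$W\ell/6\ge\lambda^{11}/(C\delta_0).$$

But $p_0-p_i$ differs from $\sum_{j\le i}e_j$ by a constant, so it changes by at most $2N\delta=2\delta_0\lambda^{11}$. For small $\delta_0$ this is a contradiction. ∎

## Appendix C. Proof of Theorem 2

We use a standard comparison argument for overdamped equations.

**Lemma 3.** *Let $J,k>0$ and $\omega_0=k/(2J)$. Let $B(t)\ge k$ and $P(t)\le k^2/(4J)$ be bounded and measurable. Suppose that $\dot y$ is absolutely continuous and*

$$J\ddot y+B\dot y+Py\le0\ \text{ a.e.},\qquad y(0)\le0,\qquad \dot y(0)+\omega_0y(0)\le0.$$

*Then $y\le0$ and $\dot y+\omega_0y\le0$ throughout.*

*Proof.* With $x=\dot y+\omega_0y$ we have

$$\dot y=-\omega_0y+x,\qquad J\dot x\le-(B-J\omega_0)x+\bigl[\omega_0(B-J\omega_0)-P\bigr]y.$$

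The square bracket is nonnegative. Gronwall's inequality applied to $\max(x,0)+\max(y,0)$ gives the claim. ∎

**Proof of Theorem 2.** Decrease $\eta$ if necessary so that, with $\overline a=\overline u_0+\eta$,

$$c_0:=\tfrac23\,\underline c\,(\underline v-\eta-\overline\tau\,\overline a)>0,\qquad M_\eta:=\overline c\bigl((\overline v+\eta)^2-(\underline v-\eta)^2\bigr)<M.$$

Put

$$I=[\underline v-\eta,\overline v+\eta],\qquad \Gamma=(M-M_\eta)/4,\qquad \overline d_i=\overline m\,\overline\tau\,\overline\sigma_i,\qquad \overline d=\overline m\,\overline\tau\,\overline\sigma.$$

Then $|R_i|\le M_\eta$ on $I$. Also, $|a_0|\le\overline u_0$ by (1), A1 and A4.

**Step 1: The tuning.** Let $\alpha_0=1/(8\overline m\,\overline\tau)$. We will choose, in this order, $\beta_0\in(0,c_0]$ small, $k$ large, $l$ small and $\iota$ small. Write

$$\Lambda=\alpha_0k^2,\qquad \rho=\beta_0/k,$$

and require $\rho\le1$ and $l\le\rho/2$. Constants denoted by $C$ or $C_0$ are independent of $\beta_0,k,l,\overline\sigma,i$ and $N$. Set

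$$k_1=\frac\rho2,\quad k_2=\frac{\alpha_0k}2,\quad k_3=\hat bk,\quad \kappa_1=\frac1{\alpha_0k},\quad \kappa_2=\frac1{k_3},\quad h_1^2=\frac{\alpha_0\beta_0}2,\quad h_2^2=h_1^2k_2k_3.$$

Since $\kappa_2k_3=1$, the state $\beta_{2i}$ cancels from (7). Since $\kappa_1\bigl(k_2+h_2^2/(h_1^2k_3)\bigr)=1$, so does $\beta_{1i}$. What remains is

$$u_i=-\hat q_i/\hat b-ka_i+\Lambda(\dot e_i+\rho e_i). \tag{16}$$

**Step 2: An equation for the velocity.** For $x>0$ put $E_x=x/(s+x)$ and $H_x=1-E_x$. The operator $E_x$ has a nonnegative kernel of mass one, $H_x$ has gain at most $2$ in the supremum norm, and $sE_x=xH_x$.

Fix a follower and drop its index where no confusion arises. Put $J=m\tau$, $\tilde e=e-e(0)$ and $\zeta=\Lambda\rho\,e(0)$. Then $\tilde u(0)=\tilde\gamma(0)=\zeta$. Equations (3), (4) and (16) give

$$\tilde u=J\dot a+(m+2\tau cv)a+R(v)-d, \tag{17}$$

$$\Lambda(s+\rho)\tilde e=\bigl[Js^2+(m+k)s+(l/\hat b)sH_l\bigr]\tilde v+(\tau s+1)R(v)-z, \tag{18}$$

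where $z=d+\zeta+E_l\tilde\gamma$. Apply $H_\rho$ to (18). The left side becomes $\Lambda(v_{i-1}-v)$. On the right side use the identities

$$sH_\rho=s-\rho H_\rho,\qquad s^2H_\rho=s^2-\rho s+\rho^2H_\rho,\qquad sH_lH_\rho=s-\frac{\rho^2H_\rho-l^2H_l}{\rho-l}.$$

The result is

$$J\ddot v+B(v)\dot v+\Psi(v)=\Lambda\tilde v_{i-1}+E_\rho\Phi(v)+\nu E_l\tilde v+w^0+w. \tag{19}$$

Here

$$
\begin{aligned}
B(v)&=k+m-J\rho+l/\hat b+2\tau cv,\qquad \nu=\frac{l^3}{\hat b(\rho-l)},\\
\Phi(v)&=(1-\tau\rho)R(v)-\rho\Bigl(k+m-J\rho+\frac{l\rho}{\hat b(\rho-l)}\Bigr)(v-v_*),\\
\Psi(v)&=(\Lambda+\nu)(v-v_*)+\Phi(v),
\end{aligned}
$$

and $H_\rho z$ has been split into

$$w^0=H_\rho(1+E_l)\zeta,\qquad w=H_\rho d+H_\rho E_l\bigl(\gamma-\gamma(0)\bigr).$$

Because $l\le\rho/2$, the function $w^0$ is $\zeta$ times a convex combination of $\exp(-\rho t)$ and $\exp(-lt)$. Hence

$$|w^0(t)|\le|\zeta|\exp(-lt),\qquad |\dot w^0(t)|\le\rho|\zeta|. \tag{20}$$

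We take $\iota$ so small that $|\zeta|\le\nu\eta/2$.

On $I$ we have $\Phi'(v)=2cv-\beta_0+O(1/k)$, uniformly over the admissible vehicles. So for large $k$, all $v\in I$ and all $|a|\le\overline a$,

$$\nu\le1,\qquad B(v)\ge k,\qquad c_0\le\Phi'(v)+2\tau ca\le C,\qquad \Psi'(v)+2\tau ca\le\frac{k^2}{4J}. \tag{21}$$

The last inequality uses $\Lambda\le k^2/(8J)$. Taking $a=0$ shows that $\Phi$ and $\Psi$ are increasing on $I$. Both vanish at $v_*$.

Put $U=M+2k\overline a+\overline d$. In Steps 3–5 we work on any interval $[0,t_*]$ on which the solution exists and

$$v_i\in I,\qquad |a_i|\le\overline a,\qquad |\tilde u_i|\le U\qquad\text{for all }i. \tag{22}$$

These conditions hold strictly at $t=0$. We will show that they hold strictly on $[0,t_*]$.

Let $\mathbf 1_i=1$ if follower $i$ transmits in $(0,t_*]$, and $\mathbf 1_i=0$ otherwise. Then $|\gamma-\gamma(0)|\le2U\mathbf 1_i$. The identities $H_\rho E_l=(l/\rho)E_\rho H_l$ and $sH_\rho E_l=lH_\rho H_l$ give

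$$|w|,\ |\dot w|\le W_i:=3\overline d_i+8U(l/\rho)\mathbf 1_i. \tag{23}$$

**Step 3: Velocities.** Let $V_i=\max\{\overline v+\eta/2,\ \sup_{[0,t_*]}v_i\}$, so that $V_0=\overline v+\eta/2$. We claim that

$$V_i\le V_{i-1}+W_i/\Lambda. \tag{24}$$

Monotonicity gives $E_\rho\Phi(v)\le\Phi(V_i)$. By (20) and $|\zeta|\le\nu\eta/2$,

$$\nu E_l\tilde v+w^0\le\nu(V_i-v_*)\bigl(1-\exp(-lt)\bigr)+|\zeta|\exp(-lt)\le\nu(V_i-v_*).$$

The right side of (19) is therefore at most $\Psi(V_i)-\Lambda(V_i-V_{i-1})+W_i$.

Suppose that (24) fails. Then $V_i=\sup v_i$, and this upper bound is at most $\Psi(V')$ for some $V'\in(v_*,V_i)$. Apply Lemma 3 to $y=v-V'$, with $P$ the secant slope of $\Psi$ between $v$ and $V'$. It gives $v\le V'$, a contradiction.

This proves (24). The same argument applies from below. Summing over the vehicles gives

$$\operatorname{dist}\bigl(v_i(t),[\underline v,\overline v]\bigr)\le\frac\eta2+\frac1\Lambda\sum_{j=1}^NW_j. \tag{25}$$

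**Step 4: Accelerations and inputs.** Between transmissions the equations are smooth in the state, and $u$ is locally Lipschitz in time. By (17), so is $\dot a$. Differentiating (19) gives, almost everywhere,

$$J\ddot a+B(v)\dot a+\bigl(\Psi'(v)+2\tau ca\bigr)a=\Lambda a_{i-1}+\bigl[\rho H_\rho\Phi(v)+\nu lH_l\tilde v+\dot w^0\bigr]+\dot w.$$

The square bracket has absolute value at most $C_0\rho$. By (21), the coefficient of $a$ lies in $[\Lambda+c_0,\ k^2/(4J)]$.

Put $A_*=C_0\rho/c_0$ and $\vartheta=\Lambda/(\Lambda+c_0)<1$. We now fix $\beta_0$ so that

$$2kA_*=2C_0\beta_0/c_0\le\Gamma,$$

and we also require $\iota$ to be so small that $|\zeta|\le kA_*/2$. Define

$$x_0=\overline u_0,\qquad x_i=\vartheta x_{i-1}+W_i/\Lambda+2\overline d_i/k,\qquad A_i=A_*+x_i. \tag{26}$$

Then

$$(\Lambda+c_0)A_i\ge\Lambda A_{i-1}+C_0\rho+W_i.$$

Moreover $a(0)=0$ and, by (17), $J|\dot a(0)|\le|\zeta|+\overline d_i\le kA_i/2$. If $|a_{i-1}|\le A_{i-1}$, Lemma 3 therefore applies to $y=\pm a-A_i$. It gives $|a|\le A_i$ and $|\dot a+\omega_0a|\le\omega_0A_i$. By induction on $i$,

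$$|a_i|\le A_i,\qquad m_i\tau_i|\dot a_i|\le kA_i. \tag{27}$$

For large $k$, (17) now yields

$$|\tilde u_i|\le2kA_i+M_\eta+\overline d_i. \tag{28}$$

**Step 5: Few vehicles transmit.** Since $2kA_*\le\Gamma$ and $|\zeta|\le\Gamma$, inequality (28) gives

$$|u_i(t)-u_i(0)|\le M-2\Gamma+2kx_i+\overline d_i.$$

The first transmission after $t=0$ requires the left side to reach $M$. Hence

$$2\Gamma\,\mathbf 1_i\le2kx_i+\overline d_i. \tag{29}$$

Put

$$n=\sum_{i=1}^N\mathbf 1_i,\qquad X=\overline u_0+\Bigl(\frac3\Lambda+\frac2k\Bigr)\overline d,\qquad Y=\frac{8Ul}{\rho\Lambda}.$$

From (23) and (26),

$$x_i\le X+Yn,\qquad (1-\vartheta)\sum_{i=1}^Nx_i\le X+Yn.$$

Summing (29) gives $2\Gamma n\le2k(X+Yn)/(1-\vartheta)+\overline d$. If $2kY\le(1-\vartheta)\Gamma$, it follows that

$$n\le n_0:=\frac1\Gamma\Bigl(\frac{2kX}{1-\vartheta}+\overline d\Bigr). \tag{30}$$

The number $n_0$ does not depend on $l$, $N$ or $t_*$.

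Choose $k$ so large that $A_*+(3/\Lambda+2/k)\overline d\le\eta/8$. Then choose $l$ so small that $2kY\le(1-\vartheta)\Gamma$ and $Yn_0\le\eta/8$. By (25), (27) and (28),

$$\operatorname{dist}(v_i,[\underline v,\overline v])\le3\eta/4,\qquad |a_i|\le\overline u_0+\eta/4,\qquad |\tilde u_i|<U.$$

So (22) holds strictly on $[0,t_*]$.

From (4) we have $\dot{\hat q}_i=lH_l(\dot a_i-\hat b\tilde\gamma_i)$. Together with (16), (22) and (27), this bounds $|\dot u_i|$ by a constant $U'$ independent of $i$, $N$ and $t_*$. Consecutive transmissions are therefore at least $t_{\min}=M/U'$ apart.

While (22) holds, no state escapes in finite time and the transmissions do not accumulate. By continuity, the solution exists and satisfies (22) for all $t\ge0$. This proves (ii), and (30) gives (iii).

**Step 6: Spacing errors.** By (17),

$$E_l\tilde\gamma=E_l\psi+lH_l\bigl(Ja+m\tilde v+\tau R(v)\bigr)+E_l\bigl(R(v)-d\bigr).$$

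Since $|\psi|\le M$, we get $|z|\le C(1+\overline d)$. Solving (18) for $\tilde e$ gives

$$\Lambda\tilde e=H_\rho\bigl[Ja+(m+k)\tilde v+(l/\hat b)H_l\tilde v+\tau R(v)\bigr]+\rho^{-1}E_\rho\bigl(R(v)-z\bigr).$$

Recall that $\Lambda=\alpha_0k^2$, $\rho=\beta_0/k$ and $e(0)=\zeta/(\Lambda\rho)$. Hence

$$|e_i(t)|\le\frac{C(1+\overline d)}{\beta_0k}.$$

This bound does not involve $l$ or $\iota$. We may therefore include, in the choice of $k$, the requirement that it be at most $\epsilon$. This proves (i).

For $\epsilon\le1$, all the requirements on $k$ are met by some $k=O((1+\overline\sigma)/\epsilon)$, as stated in Remark 4. ∎
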